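# High-Dimensional Dynamic Pricing without Fixed Features or Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who prices $N$ products for $T$ periods while a linear demand curve changes adversarially. Earlier guarantees for this problem avoid a polynomial dependence on $N$ by assuming that one low-dimensional feature subspace explains demand in every period. We show that this assumption is unnecessary. If the singular values of each elasticity matrix are at most $\sigma_1\ge\sigma_2\ge\cdots$, the minimax regret is $K_*\sqrt T$ up to logarithmic factors, where $K_*$ is the largest $K\le N$ with $K^3\le T(\sigma_1+\dots+\sigma_K)$. For large catalogs with $d\le\sqrt T$ latent features that may be replaced in every period, the optimal regret is thus $\tilde\Theta(d^{1/3}T^{5/6})$. We also obtain sublinear regret, polylogarithmic in $N$, for full-rank demand with arbitrary own-price effects and cross-price effects of order $1/N$. This result uses a definiteness condition that cannot be dropped. Our algorithms use the law of demand to find, from sales alone, the price directions worth exploring.

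## 1 Introduction

A seller posts prices $p_t\in\mathbb R^N$ in periods $t=1,\dots,T$ and observes the demands
$$q_t=c_t-B_tp_t. \tag{1}$$
The baseline demand $c_t$ and the asymmetric elasticity matrix $B_t$ are unknown and may change in every period. Prices are rescaled to lie in the Euclidean unit ball. The revenue function is $r_t(p)=\langle p,c_t-B_tp\rangle$, and the seller's regret is
$$\max_{|y|\le1}\sum_{t=1}^T r_t(y)-\mathbb E\sum_{t=1}^T r_t(p_t).$$
A retailer may have far more products than pricing periods, so we want bounds that remain useful when $N\gg T$.

Mueller, Syrgkanis and Taddy [15] gave such a bound for $c_t=Uz_t$ and $B_t=UV_tU^\top$, where the unknown feature matrix $U\in\mathbb R^{N\times d}$ never changes. Their regret is $O(QdT^{3/4})$. The factor $Q$ depends on the smallest nonzero singular value of a matrix of averaged demands at the algorithm's own prices, and it can be arbitrarily large. They also found that their method works in simulations without low-rank structure, and they suggested studying more general subspace models. This raises the question of which structure a large catalog needs in order to be priced well.

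We answer this question in terms of the spectrum of $B_t$. Suppose its singular values are bounded by $1=\sigma_1=\sigma_2\ge\dots\ge\sigma_N\ge 0$, with no relation between the singular vectors of different periods. Define
$$K_*=\max\{K\le N:\ K^3\le T(\sigma_1+\dots+\sigma_K)\}. \tag{2}$$
Theorems 1 and 3 show that **the minimax regret is $\tilde\Theta(K_*\sqrt T)$**. Some special cases follow.

| Elasticity matrix in each period | Minimax regret, up to logarithms |
|---|---|
| rank at most $d$, where $d\ge2$ | $\min\{T,\ N\sqrt T,\ d^{1/3}T^{5/6}\}$ |
| $\sigma_j\asymp j^{-a}$ with $a\ge1$ | $\min\{N\sqrt T,\ T^{5/6}\}$ |
| $\sigma_j\asymp j^{-a}$ with $0<a<1$ | $\min\{N\sqrt T,\ T^{1/2+1/(2+a)}\}$ |
| no decay | $\min\{N\sqrt T,\ T\}$ |

Real elasticity matrices usually have a large diagonal, which prevents spectral decay. Theorem 2 allows an arbitrary changing diagonal and still has only polylogarithmic dependence on $N$.

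All proofs are in Appendix A. We write $C,c$ for positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log(2NT)$. We assume $N,T\ge2$.

## 2 Related Work

The closest work is [15], which builds on gradient descent without a gradient [7] and on low-rank experts [11]. Sethuraman and Lakshminarayanan [20] obtain $\tilde O(\sqrt d\,T^{3/4})$ regret with fixed, observed attributes. Javanmard and Nazerzadeh [13] exploit sparsity in a stationary feature model. Keskin, Simchi-Levi and Talwai [14] study stationary product networks, including cross-price effects of order $1/N$. Their bounds, under a different noise normalization, are polynomial in $N$. Schaller and Boyd [19] fit diagonal-plus-low-rank elasticity matrices offline. General bandit convex optimization, which uses only the revenue, gives $O(N^{3/2}\sqrt T)$ regret [2].

Our subspace routine descends from Oja's rule [16] and the noisy power method [10]. Price and Xun [17] prove that Oja's iterate grows on adversarial streams of positive semidefinite rank-one matrices. Our matrices are asymmetric, and we see only one perturbed product with each. The difficulty of learning a matrix without access to its transpose is studied in [5, 9].

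We borrow several other tools. Barrier regularization for bandits is from [1]. Hiding randomness until it is needed resembles sketch switching [4]. The submartingale in Appendix A.2 comes from the theory of Hardy martingales [8]. The lower bounds use Assouad's method, in the spirit of the linear bandit bounds of [21].

## 3 Demand Model

Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Let $s_j(B)$ be the $j$th singular value of $B$, taken to be zero for $j>N$, and let $\|B\|_{(k)}=\sum_{j\le k}s_j(B)$. Put $\operatorname{sym}B=(B+B^\top)/2$ and $S_t=\operatorname{sym}B_t$.

We call $B$ *monotone* if $\operatorname{sym}B\succeq0$. For model (1), monotonicity is the law of demand, and it is equivalent to concavity of revenue. It is also assumed in [15].

- **(A1)** The sequence $(c_t,B_t)$ is fixed before play. Each $B_t$ is monotone, $\|B_t\|\le1$, and $|c_t|\le1$.

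We combine (A1) with one of two structural assumptions.

- **(A2)** $s_j(B_t)\le\sigma_j$ for all $j,t$, where $1=\sigma_1=\sigma_2\ge\dots\ge\sigma_N\ge0$ are known.
- **(A3)** $B_t=D_t+\varsigma W_t$, where $D_t$ is diagonal, $W_t$ is monotone, and $|(W_t)_{ij}|\le1/N$ for all $i,j$. The sign $\varsigma\in\{\pm1\}$ is fixed and known.

After rescaling, the model of [15] satisfies (A2) with $\sigma_j=0$ for $j>\max\{d,2\}$. In (A3), taking $W_t$ to be a similarity matrix and $\varsigma=-1$ makes similar products substitutes.

If each product's price and demand are of order one, dividing both vectors by $\sqrt N$ gives our normalization and leaves $B_t$ unchanged. Regret is then measured per product.

Additive noise drawn independently of the seller's actions is covered by conditioning on it and absorbing it into $c_t$. Noise of norm at most $b$ multiplies our upper bounds by $1+b$. For independent sub-Gaussian noise of order one per product, $b=O(\sqrt{\log T})$ with high probability after rescaling.

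## 4 Methods

The revenue gradient is $\nabla r_t(x)=c_t-B_tx-B_t^\top x$. Sales reveal the first two terms, but they give no direct access to $B_t^\top x$. Estimating that term inside a $K$-dimensional subspace costs regret of order $K\sqrt T$.

Let $R_t$ be the projection onto the unexplored directions. In those directions we use $c_t$ in place of the gradient, which introduces the bias $2R_tS_tx$. By monotonicity, its effect on a comparator $y$ is at most $2|S_t^{1/2}R_ty|$. We therefore need subspaces that make $\|\sum_tR_tS_tR_t\|$ small.

We reduce this norm, with suitable weights, to about $T\lambda_K$, where $\lambda_K=(\sigma_1+\dots+\sigma_K)/K$. The regret is then about $K\sqrt T+T\sqrt{\lambda_K}$, and balancing the two terms gives (2).

### 4.1 Tracking the Directions Worth Exploring

Set
$$L=\lceil100\log(2NT)\rceil,\qquad \mathcal Z=\Big\{z\in\tfrac{\mathbb Z+\mathrm i\mathbb Z}{100L^2}:|z|\le1\Big\},\qquad \nu=2L|\mathcal Z|=O(L^5).$$
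A *phase* is a uniformly random complex number of modulus one.

**Algorithm 1: Track$(k,\rho,\tau,\alpha)$**

Put $\pi=\rho/(\nu k)$, $\ell=\pi\tau$ and $\eta=1/(\nu^2\ell\alpha)$. Start with the real subspace $F=\{0\}$ and with $\nu k$ vectors $w_i=0\in\mathbb C^N$. Give each vector an independent uniform *label* $z_i\in\mathcal Z$. In rounds $t=1,\dots,\tau$:

1. The caller may enlarge $F$. Let $Q_t$ be the orthogonal projection onto $F^\perp$.
2. With probability $1-\rho$, do nothing further. Otherwise *call* a uniformly random vector $w_i$. Draw independent phases $\omega,\omega_1,\dots,\omega_N$ and put $\xi=(\omega_1,\dots,\omega_N)/\sqrt N$.
3. Submit $v=\operatorname{Re}(\bar\omega Q_tw_i)$ and receive a real vector $h=a_t+A_tv$.
4. Update $w_i\leftarrow w_i+\eta(2z_i\omega Q_th+\xi)$.
5. If $|Q_tw_i|>1$, *publish* this vector by adding the real and imaginary parts of $Q_tw_i$ to $F$.

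After $k$ publications the routine halts. It then freezes its vectors and submits $v=0$ on every call.

Every submission has norm at most one, and publications add at most $2k$ dimensions. Below, the past of round $t$ includes $Q_t$.

**Lemma 1.** *Suppose $\tau\le T$, $\rho\tau\alpha^2\ge k/16$, and the following hold.*

- *(T1) $|a_t|\le2$ and $\|A_t\|\le1$. The draws in Step 2 are independent of the past and of $(a_t,A_t)$.*
- *(T2) The conditional mean $\bar A_t$ of $A_t$ given the past satisfies $\operatorname{sym}\bar A_t\succeq-\alpha I$ and $\|\bar A_t\|_{(k)}\le k\alpha$.*
- *(T3) The caller's enlargements and $(a_t,A_t)$ are functions of earlier publications and of outside randomness. This randomness includes the schedule of calls and is independent of all labels and phases.*

*Then*
$$\mathbb E\Big\|\sum_{t\le\tau}Q_t\bar A_tQ_t\Big\|\le CL^{12}\alpha\tau.$$

The steps are complex because of asymmetry. With a real step, the antisymmetric part of $A_t$ can rotate an iterate away from a direction before the symmetric part amplifies it. We prove that growth cannot be suppressed for all labels in $\mathcal Z$ at once.

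### 4.2 Products with Drifting Features

Suppose $K_*<N$, and put $K=K_*+1$ and $\varepsilon=K/\sqrt T$. We may assume $\varepsilon\le1/2$, since regret never exceeds $4T$. By (2),
$$\|B_t\|_{(K)}\le K\varepsilon^2,\qquad K\varepsilon^2\ge1. \tag{3}$$

Divide time into $n=\lceil\varepsilon^{-2}\rceil\le K$ batches of length $m=\lceil T/n\rceil\ge K^2/2$. By appending periods with zero demand, which at most doubles the horizon, we assume $T=nm$. Let $\phi(x)=-\log(1-|x|^2)$, and let $P_x$ be the projection onto the span of $x$.

**Algorithm 2: OPOD (Online Pricing Optimization with Drifting Features)**

Start with center $x_1=0$ and maintain two trackers.

- The *slow* tracker is Track$(K,\frac14,T,\varepsilon^2)$. Each center $x_b$ is added to its subspace when batch $b$ begins.
- The *fast* tracker is Track$(\lceil\varepsilon K\rceil,\frac\varepsilon4,m,\varepsilon)$, restarted in each batch. In every period, its subspace $E_t$ is enlarged to contain that of the slow tracker.

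Let $R_t$ project onto $E_t^\perp$, and note that $\dim E_t\le J:=5K$. In batch $b$, write $x=x_b$ and $\gamma=\gamma_b=1-|x_b|^2$. In each period, choose one row of the following table independently. The first two rows are the trackers' calls.

| Probability | Posted price | Use of the observation |
|---|---|---|
| $1/4$ | $x+\sqrt\gamma R_tv$, with $v$ from the slow tracker | return $-R_tq_t$ to it; $\hat g_t=0$ |
| $\varepsilon/4$ | $v$, from the fast tracker | return $-q_t$ to it; $\hat g_t=0$ |
| $1/4$ | $x+\sqrt\gamma\,\mathbf e$ | $\hat g_t=4J\gamma^{-1/2}\langle p_t,q_t\rangle\mathbf e$ |
| $\varepsilon/4$ | $0$ | $\hat g_t=\frac4\varepsilon(R_t-P_x)q_t$ |
| $(1-\varepsilon)/2$ | $x$ | $\hat g_t=\frac4{1-\varepsilon}P_xq_t$ |

To draw $\mathbf e$, pad an orthonormal basis of $E_t\cap x^\perp$ with zeros to length $J$, pick a uniform entry, and give it a random sign. At the end of the batch, let $\bar g_b$ be the average of its estimates $\hat g_t$, and define $x_{b+1}$ by
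$$(1+\varepsilon^2)\nabla\phi(x_{b+1})=\nabla\phi(x_b)+\varepsilon\bar g_b. \tag{4}$$

The map $\nabla\phi$ is a bijection from the open ball to $\mathbb R^N$, so (4) is well defined. All posted prices are feasible, because the perturbations of $x$ are orthogonal to $x$.

The slow tracker controls the bias of the gradient estimates. The fast tracker removes directions that are strongly price-sensitive during the current batch, which makes the slow tracker's frequent experiments cheap.

**Theorem 1.** *Under (A1) and (A2), there is a policy with regret at most $CL^{13}K_*\sqrt T$. When $K_*<N$, the polynomial-time algorithm OPOD achieves this bound.*

In the low-dimensional case $K_*=N$, we use ordinary exponential weights.

### 4.3 Products with Arbitrary Own-Price Effects

A tracker can be made blind to the diagonal. We change the prices of a random half of the catalog and report the demands of the other half. The resulting matrices are nearly monotone only in expectation, which is why Lemma 1 is stated for conditional means.

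**Theorem 2.** *Under (A1) and (A3), a polynomial-time policy has regret $\tilde O(T^{10/11})$. If every $W_t$ is also known to have rank at most $d$, the regret can be made $\tilde O(d^{1/7}T^{6/7})$.*

The first bound needs no rank, sparsity, smoothness or stationarity assumption.

## 5 Lower Bounds

**Theorem 3.** *For every profile $\sigma$ as in (A2) and every policy, some sequence satisfying (A1) and (A2) forces regret at least $cK_*\sqrt T/\log(2T)$.*

In the hard market, a hidden combination of $K$ prices affects the demand for one other product. Redrawing the features in every period hides this combination among all $K$ directions, even when each $B_t$ has rank two.

**Theorem 4.** *If the monotonicity of $W_t$ is removed from (A3), every policy has worst-case regret at least $cT$ whenever $N^2\ge CT\log(2T)$. This holds under (A1), even with a fixed rank-one $W$.*

## 6 Discussion

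The law of demand and a decaying spectrum suffice for pricing a large catalog, and $K_*$ is the number of products the seller effectively pays to explore. In particular, the model of [15] can be learned with no condition on $Q$. Our lower bound uses changing features, so it does not conflict with the $T^{3/4}$ dependence obtained there for fixed ones.

The results concern linear demand, a ball of prices, and an adversary who commits before play. The logarithmic factors are large and have not been optimized. We do not know whether the exponents in Theorem 2 are optimal.

## References

1. J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark. COLT 2008.
2. A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
3. C. Bekas, E. Kokiopoulou, Y. Saad. An estimator for the diagonal of a matrix. Appl. Numer. Math., 2007.
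4. O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS 2020.
5. N. Boullé, D. Halikias, S. Otto, A. Townsend. Operator learning without the adjoint. arXiv:2401.17739.
6. V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. NeurIPS 2007.
7. A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA 2005.
8. D. J. H. Garling. On martingales with values in a complex Banach space. Math. Proc. Cambridge Philos. Soc., 1988.
9. D. Halikias, M. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.
10. M. Hardt, E. Price. The noisy power method. NeurIPS 2014.
11. E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. COLT 2016.
12. D. Huang, J. Niles-Weed, J. Tropp, R. Ward. Matrix concentration for products. Found. Comput. Math., 2022.
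13. A. Javanmard, H. Nazerzadeh. Dynamic pricing in high-dimensions. arXiv:1609.07574.
14. N. B. Keskin, D. Simchi-Levi, P. Talwai. Dynamic pricing and demand learning on a large network of products. arXiv:2111.00790.
15. J. Mueller, V. Syrgkanis, M. Taddy. Low-rank bandit methods for high-dimensional dynamic pricing. NeurIPS 2019; arXiv:1801.10242.
16. E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.
17. E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332.
18. É. Ricard, Q. Xu. A noncommutative martingale convexity inequality. Ann. Probab., 2016.
19. M. Schaller, S. Boyd. Estimating price elasticity matrices. arXiv:2604.12139.
20. S. Sethuraman, C. Lakshminarayanan. Learning to price: interpretable attribute-level models for dynamic markets. arXiv:2602.00188.
21. O. Shamir. On the complexity of bandit linear optimization. COLT 2015.
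22. J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.

## Appendix A: Proofs and Auxiliary Results

We use four known facts.

**(F1) Bernstein and Markov inequalities.** Let $P$ be a matrix polynomial of degree at most $a$. If $\|P\|\le\mu$ on $|z|\le\varrho$, then $\|P'\|\le a\mu/\varrho$ there. If $P$ is real and $\|P\|\le\mu$ on a real interval of length $l$, then $\|P'\|\le2a^2\mu/l$ there. Both follow by applying the scalar inequalities to $u^*Pv$.

**(F2) Jensen's formula.** If $f$ is a polynomial evaluated at independent phases, then $\mathbb E\log|f|\ge\log|f(0)|$. Also, $\mathbb E\log|a+b\omega|\ge\log|b|$.

**(F3) Matrix Freedman inequality [22].** Consider a scalar or $N\times N$ martingale started at zero, with increments of norm at most $2$. Suppose its left and right predictable quadratic variations have norm at most $V$, where $V\ge3L$. Then its final norm exceeds $2\sqrt{VL}$ with probability at most $2Ne^{-L}$.

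**(F4) Uniform smoothness [18; 12, Proposition 4.3].** Put $[X]=(\mathbb E\sum_js_j(X)^L)^{1/L}$. If $\mathbb E[Y\mid X]=0$, then $[X+Y]^2\le[X]^2+(L-1)[Y]^2$.

### A.1 Growth of Matrix Products

**Lemma A.1.** *Let $X_1,\dots,X_s$ be real matrices of norm at most $1$, with $s\le2^L$. For an interval $\mathcal I$ of indices, put $M_{\mathcal I}(z)=\prod_{j\in\mathcal I}(I+zX_j)$, with later factors on the left. Let $M=M_{[1,s]}$. Suppose that*
$$\|M_{\mathcal I}(z)\|\le e^L\ \text{ for all }\mathcal I\text{ and all }z\in\mathcal Z,\qquad\int_{-1}^0\|M(z)\|^L\,dz\le6^L.$$
*Then $\|\sum_jX_j\|\le832L^2$.*

*Proof.* Let $\varrho_j=1-j/(2L)$. We show by induction on $j=0,\dots,L$ that $\|M_{\mathcal I}\|\le2e^L$ on $|z|\le\varrho_j$ whenever $|\mathcal I|\le2^j$. The case $j=0$ is immediate.

Let $|\mathcal I|\le2^{j+1}$. Splitting $\mathcal I$ in two gives $\|M_{\mathcal I}\|\le4e^{2L}$ on $|z|\le\varrho_j$. Let $P$ be the Taylor polynomial of $M_{\mathcal I}$ of degree $10L^2$. On $|z|\le\varrho_{j+1}$, Cauchy's estimates give
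$$\|M_{\mathcal I}-P\|\le4e^{2L}\sum_{a>10L^2}\Big(1-\frac1{2L}\Big)^a\le8Le^{-3L}\le1.$$
Let $\mu$ be the maximum of $\|P\|$ on this smaller disc. By (F1), $\|P'\|\le20L^2\mu$ there. Rounding both coordinates of a point toward zero gives a point of $\mathcal Z$ in the same disc, at distance at most $\sqrt2/(100L^2)$. Hence $\mu\le e^L+1+0.3\mu$. This gives $\mu+1\le2e^L$ and completes the induction.

Thus $\|M\|\le2e^L$ on $|z|\le1/2$. Now let $P$ be the Taylor polynomial of $M$ of degree $2L$. It is within $2e^L4^{-L}\le1$ of $M$ on $[-1/4,0]$. Let $\mu$ be the maximum of $\|P\|$ on this interval.

By (F1), $\|P'\|\le32L^2\mu$ there, so $\|P\|\ge\mu/2$ on a subinterval of length $1/(64L^2)$. The integral hypothesis gives $\mu/2-1\le6(64L^2)^{1/L}\le12$. Therefore $\mu\le26$, and $\|\sum_jX_j\|=\|P'(0)\|\le832L^2$. ∎

### A.2 Proof of Lemma 1

The parameters satisfy
$$\ell\alpha^2\ge\frac1{16\nu},\qquad\eta\ell\alpha=\nu^{-2},\qquad\eta^2\ell\le16\nu^{-3}. \tag{5}$$
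If $\alpha>1$ or $\ell<3L$, the lemma follows from (5) and the trivial bound $\tau$. We therefore assume $\alpha\le1$ and $\ell\ge3L$. Then $\nu k\le T$ and $T^{-3}\le\eta\le1$.

Put $\tilde A_t=Q_tA_tQ_t$. Since $2\omega v=Q_tw_i+\omega^2Q_t\bar w_i$, a called vector changes by
$$\Delta=\eta\big(z_i\tilde A_tw_i+z_i\omega^2\tilde A_t\bar w_i+2z_i\omega Q_ta_t+\xi\big). \tag{6}$$
We have $|Q_tw_i|\le1$ before every update, so $|\Delta|\le7\eta$. The last three terms in (6) have mean zero over the phases.

**Step 1: there are few publications.** By Chernoff's bound, every vector is called at most $2\ell$ times, except with probability $Te^{-L}$.

Let $Q$ be the current projection, and let $V_z$ have as columns the vectors $Qw_i$ with label $z$. Define
$$\Phi=\sum_{z\in\mathcal Z}\log\det(I+V_z^*V_z).$$
This potential starts at zero, is nonnegative, and cannot increase when $F$ grows.

A publication lowers $\Phi$ by at least $\log2$. To see this, let $V$ be the matrix containing the published column $Qw_i$. Put $f=Qw_i/|Qw_i|$, $b=V^*f$ and $H=I+V^*(I-ff^*)V$. Then
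$$\det(I+V^*V)=(1+b^*H^{-1}b)\det H.$$
The $i$th row and column of $H$ are those of the identity, so $b^*H^{-1}b\ge|b_i|^2>1$. The new projection is at most $Q-ff^*$, so the new determinant is at most $\det H$.

By concavity of $\log\det$, an update of $w_i$ raises $\Phi$ by at most
$$2\operatorname{Re}\big((I+V^*V)^{-1}V^*\Delta\big)_i+|\Delta|^2,\qquad V=V_{z_i}.$$
The first term has absolute value at most $7\eta$, because $\|(I+V^*V)^{-1}V^*\|\le1/2$. Counting it as zero in rounds without an update, its conditional mean before halting is
$$2\pi\eta\sum_z\operatorname{Re}\Big(z\operatorname{tr}\big(\bar A_tV_z(I+V_z^*V_z)^{-1}V_z^*\big)\Big).$$
Each $V_z(I+V_z^*V_z)^{-1}V_z^*$ has norm at most one and rank at most $\nu k$. Each trace is therefore at most $\|\bar A_t\|_{(\nu k)}\le\nu k\alpha$ in modulus. The conditional means sum to at most $2\ell\eta|\mathcal Z|\nu k\alpha=k/L$.

Apply (F3) to the centered first terms divided by $7\eta$, with $V=\nu k\ell$. Outside an event of probability $CNTe^{-L}$, the updates raise $\Phi$ in total by at most
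$$\frac kL+14\eta\sqrt{\nu k\ell L}+98\eta^2\nu k\ell\le\frac k4.$$
There are then fewer than $k/2$ publications, and the tracker does not halt.

**Step 2: a large residual makes every vector unstable.** Fix $i$. Let $X_1,X_2,\dots$ be the matrices $\eta\tilde A_t$ at its first $\lfloor2\ell\rfloor$ calls, padded with zeros if there are fewer calls. Define $M_{\mathcal I}$ and $M$ as in Lemma A.1.

For real $z\in[-1,0]$, (T2) gives
$$\|I+z\eta Q_t\bar A_tQ_t\|^2\le1+2\eta\alpha+\eta^2.$$
By (T1), conditioning on a call to $i$ does not change the conditional mean of $A_t$. So (F4) shows that each factor multiplies the squared norm $[\,\cdot\,]^2$ of the partial product by at most $1+2\eta\alpha+4L\eta^2$. With (5), this gives
$$[M(z)]\le N^{1/L}\exp\big(\ell(2\eta\alpha+4L\eta^2)\big)\le2.$$
By Markov's inequality, the integral hypothesis of Lemma A.1 fails with probability at most $3^{-L}$.

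By (F3), except with probability $2Ne^{-L}$,
$$\Big\|\sum_{t\text{ calls }i}\tilde A_t-\pi\sum_tQ_t\bar A_tQ_t\Big\|\le2\sqrt{\ell L}. \tag{7}$$

Let $\mathcal G$ be the event that the conclusions of Step 1 hold, and that the integral hypothesis and (7) hold for every $i$. Then $\Pr(\mathcal G^c)\le CNTe^{-L}$.

Call $i$ *unstable* if $\|M_{\mathcal I}(z)\|>e^L$ for some interval $\mathcal I$ and some $z\in\mathcal Z$. This $z$ need not be the label of $i$. If $\mathcal G$ holds and some vector is not unstable, then Lemma A.1, (7) and (5) give
$$\Big\|\sum_tQ_t\bar A_tQ_t\Big\|\le\frac{832L^2}{\pi\eta}+\frac{2\sqrt{\ell L}}\pi\le CL^{12}\alpha\tau. \tag{8}$$
It remains to bound the probability that $\mathcal G$ holds and all vectors are unstable.

**Step 3: unstable vectors tend to publish.** Partition the vectors into $k$ fixed groups of size $\nu$, and fix one group. Consider a *ghost run*, with the same randomness, in which this group is never updated and never publishes. By (T3), the ghost run does not depend on the group's labels and phases.

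Condition on all other randomness. This fixes the ghost sequence $(Q_t,a_t,A_t)$. Evolve each vector of the group along this sequence by (6), using its own label and phases. Say that the vector *exits* if an update makes $|Q_tw_i|>1$.

These evolutions are conditionally independent. By induction on time and (T3), the real run agrees with the ghost sequence and with these evolutions until the group first publishes or the tracker halts.

We claim that a vector which is unstable in the ghost run exits with probability at least $1/(2|\mathcal Z|)$. Choose a witnessing $z$ and a shortest interval $[s_0,s_1]$ with $\|M_{[s_0,s_1]}(z)\|>e^L$. The vector's label equals $z$ with probability $1/|\mathcal Z|$, and we condition on this event. We also condition on its history before call $s_0$, assuming it has not yet exited.

Write $N_s=M_{[s+1,s_1]}(z)$ for $s_0\le s\le s_1$. By minimality, $\|N_s\|\le e^L$. Also $\|N_{s_0}\|\ge e^L/2$ and $N_{s_1}=I$. Choose a unit vector $g$ with $|g^*N_{s_0}|\ge e^L/2$, and put
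$$Z_s=g^*N_sw^{(s)},$$
where $w^{(s)}$ is the vector after its $s$th call.

One of the phases in $\xi$ at call $s_0$ enters $Z_{s_0}$ with a coefficient of modulus at least $\eta e^L/(2N)$. By (F2),
$$\mathbb E\log|Z_{s_0}|\ge L-\log(2N/\eta).$$
For $s>s_0$, equation (6) shows that $Z_s-Z_{s-1}$ is a polynomial in the new phases with zero constant term. Hence $\log|Z_s|$ is a submartingale, again by (F2).

Stop at the exit or at $s_1$, whichever comes first. At that time $|w^{(s)}|\le14\eta\ell\le T$, so
$$\log|Z_s|\le\log T+L\cdot\mathbf 1\{\text{exit}\}.$$
Optional stopping gives $\Pr(\text{exit})\ge1-\log(2NT/\eta)/L\ge1/2$. This proves the claim.

Consider the event that the tracker does not halt, all vectors of the group are unstable, and none of them publishes. On this event the real and ghost sequences agree throughout. Its probability is therefore at most $(1-1/(2|\mathcal Z|))^\nu\le e^{-L}$.

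If $\mathcal G$ holds and all vectors are unstable, this event occurs for at least $k/2$ groups. By Markov's inequality, that has probability at most $2e^{-L}$. Thus (8) fails with probability at most $CNTe^{-L}$. The norm is always at most $\tau$, and $\alpha\ge1/(4\sqrt T)$, so the bound in expectation follows. ∎

### A.3 Proof of Theorem 1

First suppose $K_*<N$. Write $x(t)$ and $\gamma(t)$ for the values of $x$ and $\gamma$ in period $t$.

**Tracker guarantees.** The slow tracker receives $a_t=-R_t(c_t-B_tx)$ and $A_t=\sqrt\gamma R_tB_tR_t$. The fast tracker receives $a_t=-c_t$ and $A_t=B_t$. Conditions (T1) and (T2) follow from (A1) and (3). A tracker's observations affect the rest of the algorithm only through its publications, so (T3) holds.

The parameter conditions hold because
$$T\varepsilon^4/4\ge K/4,\qquad m\varepsilon^3/4\ge\varepsilon K/8\ge\lceil\varepsilon K\rceil/16.$$
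The slow tracker's projection $Q_t$ satisfies $R_tQ_t=R_t$. Put $G_t=R_tS_tR_t\succeq0$. Taking symmetric parts in Lemma 1 and using $\gamma\le\sqrt\gamma$, we obtain
$$\mathbb E\Big\|\sum_{t\le T}\gamma(t)G_t\Big\|\le CL^{12}\varepsilon^2T,\qquad\mathbb E\Big\|\sum_{t\in\text{batch }b}G_t\Big\|\le CL^{12}\varepsilon m. \tag{9}$$

**Gradient estimates.** Since $r_t$ is quadratic, the third row of the table contributes the projection of $\nabla r_t(x)$ onto $E_t\cap x^\perp$ to the conditional mean of $\hat g_t$. The last two rows contribute $R_tc_t+P_x(c_t-2B_tx)$. As $P_xB_tx=P_xS_tx$,
$$\mathbb E[\hat g_t\mid\text{past}]=\nabla r_t(x)+2R_tS_tx. \tag{10}$$
This mean has norm at most $3$, and $\gamma\,\mathbb E[|\hat g_t|^2\mid\text{past}]\le CK^2$. Orthogonality of martingale differences within a batch gives
$$\mathbb E\,\gamma_b|\bar g_b|^2\le C(1+K^2/m)\le C. \tag{11}$$

**Regret of the centers.** Shrinking the comparator to $|y|\le1-1/T$ costs at most $3$ and ensures $\phi(y)\le\log T$. With $\theta=(1-|y|^2)/(1-|x|^2)$, the Bregman divergence of $\phi$ satisfies
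$$\mathcal D(y,x)=\frac{|y-x|^2}{1-|x|^2}+\theta-1-\log\theta\ge\frac{|y-x|^2}{1-|x|^2}. \tag{12}$$
By (4) and the three-point identity,
$$\begin{aligned}\langle\bar g_b,y-x_{b+1}\rangle={}&\varepsilon\big(\phi(y)-\phi(x_{b+1})-\mathcal D(y,x_{b+1})\big)\\&+\varepsilon^{-1}\big(\mathcal D(y,x_b)-\mathcal D(y,x_{b+1})-\mathcal D(x_{b+1},x_b)\big).\end{aligned}$$
Inequality (12) also gives
$$\langle\bar g_b,x_{b+1}-x_b\rangle-\varepsilon^{-1}\mathcal D(x_{b+1},x_b)\le\varepsilon\gamma_b|\bar g_b|^2/4.$$
Add these two relations, sum over $b$, and multiply by $m$. Using $\phi\ge0$, $\mathcal D(y,x_1)=\phi(y)$, $1/\varepsilon\le n\varepsilon$, (11) and (12), we get
$$\mathbb E\sum_t\langle\hat g_t,y-x(t)\rangle\le C\varepsilon T\log T-\varepsilon\,\mathbb E\sum_t\frac{d_t^2}{\gamma(t)},\qquad d_t:=|y-x(t)|. \tag{13}$$

Put $\beta_t=|S_t^{1/2}R_ty|$. By concavity, (10), $R_tx(t)=0$ and Cauchy–Schwarz, the regret of the centers is at most the left side of (13) plus $2\,\mathbb E\sum_t\beta_t$.

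Since $\beta_t\le d_t$, the periods with $d_t<1/T$ contribute at most $2$ to this extra term. In all other periods,
$$2\beta_t\le\frac{\varepsilon d_t^2}{\gamma(t)}+\frac{\gamma(t)\beta_t^2}{\varepsilon d_t^2}.$$
The first term is cancelled by the negative term in (13).

For the second term, split the periods into $O(\log T)$ classes, within each of which $d_t$ varies by a factor of at most two. Let $x'$ be the earliest center in a class. It belongs to $E_t$ for every $t$ in that class, so $R_ty=R_t(y-x')$. Hence
$$\sum_{t\in\text{class}}\frac{\gamma(t)\beta_t^2}{d_t^2}\le\frac4{|y-x'|^2}\sum_{t\in\text{class}}\gamma(t)\,(y-x')^\top G_t(y-x')\le4\Big\|\sum_{t\le T}\gamma(t)G_t\Big\|.$$
By (9), the regret of the centers is at most $CL^{13}\varepsilon T$.

**Cost of the experiments.** It remains to bound $\mathbb E\sum_t(r_t(x(t))-r_t(p_t))$. The second and fourth rows cost at most $2\varepsilon T$ in total.

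A symmetrically distributed perturbation $u$ of the center costs $\mathbb E\,u^\top S_tu$. The third row therefore costs at most $\|B_t\|_{(J)}/J\le\varepsilon^2$ per period. The first row costs at most the average of $|G_t^{1/2}w_{i,t}|^2$ over the slow tracker's vectors $w_{i,t}$ at the start of period $t$.

Fix $i$ and a batch beginning at time $t_0$. Split each increment of $w_i$ into its conditional mean $\delta_s$ and a martingale difference. Since $R_tQ_{t_0}=R_t$,
$$R_tw_{i,t}=R_t\Big(Q_{t_0}w_{i,t_0}+\sum_{t_0\le s<t}\delta_s+\mu_t\Big),$$
where $\mu_t$ is a martingale. We have $\pi m=\ell/n\le\ell\varepsilon^2$. So (5) and (6) give, within the batch,
$$\sum_s|\delta_s|\le\eta\pi m\le1,\qquad\mathbb E|\mu_t|^2\le49\eta^2\pi m\le\varepsilon^2.$$
On every sample path, Minkowski's inequality gives
$$\Big(\sum_{t\in\text{batch}}\Big|G_t^{1/2}\Big(Q_{t_0}w_{i,t_0}+\sum_{t_0\le s<t}\delta_s\Big)\Big|^2\Big)^{1/2}\le\Big\|\sum_{t\in\text{batch}}G_t\Big\|^{1/2}\Big(1+\sum_s|\delta_s|\Big).$$
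The expected cost of the first row in this batch is thus at most
$$8\,\mathbb E\Big\|\sum_{t\in\text{batch}}G_t\Big\|+2m\varepsilon^2\le CL^{12}\varepsilon m.$$
Adding all terms gives regret at most $CL^{13}\varepsilon T\le CL^{13}K_*\sqrt T$.

**The case $K_*=N$.** Here $N\le\sqrt T$, and we adapt the least-squares estimator of [6]. Run exponential weights on a $1/T$-net of the ball with at most $(3T)^N$ points. With probability $\kappa=N/(2\sqrt T)$, post a random signed coordinate vector instead.

Write $\tilde p=(1,p)$, and let $\Sigma_t\succeq(\kappa/N)I$ be the conditional second moment of $\tilde p_t$. The estimate
$$\hat r_t(y)=\langle y,q_t\rangle\,\tilde p_t^\top\Sigma_t^{-1}\tilde y$$
is unbiased for $r_t(y)$ and is bounded by $4N/\kappa$. Its second moment, averaged over the current weights, is at most $8(N+1)$. With learning rate $\eta_0=\kappa/(4N)$, the standard exponential weights inequality bounds the regret by
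$$\frac{N\log(3T)}{\eta_0}+8\eta_0(N+1)T+4\kappa T+3\le CLN\sqrt T.\qquad∎$$

### A.4 Proof of Theorem 2

The Frobenius norm of $W_t$ is at most one, so $\|W_t\|_{(K)}\le\sqrt{\min\{K,\operatorname{rank}W_t\}}$. For the first bound, take $\varepsilon=2T^{-1/11}$ and $K=\lceil\varepsilon^{-4}\rceil$. For the second, take $\varepsilon=2(d/T)^{1/7}$ and $K=\lceil\sqrt d\,\varepsilon^{-2}\rceil$. We may assume $\varepsilon\le1/2$. In both cases,
$$\|W_t\|_{(K)}\le K\varepsilon^2,\qquad K\varepsilon^2\ge1,\qquad T\ge K^2\varepsilon^{-3}.$$
It suffices to achieve regret $\tilde O(\varepsilon T)$.

Use $n=\lceil\varepsilon^{-2}\rceil$ batches of length $m\ge K^2/(2\varepsilon)$, padding the horizon as before. Run one copy of Track$(K,\varepsilon/4,T,\varepsilon^2)$, and add each batch's center $x$ to its subspace $F$. If $N<\varepsilon^{-2}$, enlarge $F$ to $\mathbb R^N$ at the start. In either case $\dim F\le J:=3K$.

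In each period, draw a diagonal matrix $\Pi$ of independent fair bits and put $\Sigma=2\Pi-I$. Let $\mathbf e$ be a random signed entry of an orthonormal basis of $F$, padded with zeros to length $J$. Play as follows. The third row uses the diagonal estimator of [3].

| Probability | Posted price | Use of the observation |
|---|---|---|
| $\varepsilon/4$ | $\Pi v$, with $v$ from the tracker | return $-\varsigma(I-\Pi)q_t$; $\hat g_t=0$ |
| $\varepsilon/4$ | $\mathbf e$ | $\hat g_t=\frac{4J}\varepsilon\langle q_t,x\rangle\mathbf e$ |
| $\varepsilon/4$ | $\Sigma x$ | $\hat g_t=\frac8\varepsilon Q_t\Sigma q_t$ |
| $\varepsilon/4$ | $0$ | $\hat g_t=\frac4\varepsilon Q_tq_t$ |
| $1-\varepsilon$ | $x$ | $\hat g_t=\frac1{1-\varepsilon}(I-Q_t)q_t$ |

Start from $x_1=0$, and let $x_{b+1}$ be the projection of $x_b+\varepsilon\bar g_b$ onto the ball. The experiments cost at most $4\varepsilon T$.

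The conditional mean of $\hat g_t$ is
$$c_t-(I-Q_t)(B_t+B_t^\top)x-2Q_t\operatorname{diag}(B_t)x=\nabla r_t(x)+2\varsigma Q_t(\operatorname{sym}W_t-\operatorname{diag}W_t)x.$$
This mean has norm at most $5$, and the conditional second moment is at most $CK^2/\varepsilon\le Cm$. Hence $\mathbb E|\bar g_b|^2\le C$. The usual bound for projected gradient ascent gives
$$\mathbb E\sum_t\langle\hat g_t,y-x(t)\rangle\le Cm(1/\varepsilon+n\varepsilon)\le C\varepsilon T.$$

If $N<\varepsilon^{-2}$, then $Q_t=0$, there is no bias, and we are done.

Otherwise $\|\operatorname{diag}W_t\|\le\varepsilon^2$. The tracker sees $A_t=(I-\Pi)W_t\Pi$, whose mean is $\bar A_t=(W_t-\operatorname{diag}W_t)/4$. Conditions (T1)–(T3) hold, and $T\varepsilon^5/4\ge K/4$. Lemma 1 gives
$$\mathbb E\Big\|\sum_tQ_t(\operatorname{sym}W_t)Q_t\Big\|\le CL^{12}\varepsilon^2T.$$
Since $Q_tx(t)=0$ and $0\preceq\operatorname{sym}W_t\preceq I$, Cauchy–Schwarz bounds the cost of the bias by
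$$2\,\mathbb E\sum_t|(\operatorname{sym}W_t)^{1/2}Q_ty|+2\varepsilon^2T\le CL^6\varepsilon T.\qquad∎$$

### A.5 Proof of Theorem 3

We use the following standard form of Assouad's method. A transcript includes the seller's random seed.

**Lemma A.2.** *Let $u$ be uniform on $\{\pm K^{-1/2}\}^K$, and let $u^{(j)}$ be $u$ with coordinate $j$ negated. Suppose the laws $\mathbb P_u$ of a transcript satisfy $\sum_j\mathbb E\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(j)}})\le\delta^2K$. Then the posterior mean $\hat u$, given any initial part of the transcript, satisfies $\mathbb E|\hat u|\le\delta$.*

*Proof.* By Jensen's inequality it suffices to treat the whole transcript. Let $f_\pm$ be its densities given the sign of $u_j$. Then
$$K\,\mathbb E\hat u_j^2=\frac12\int\frac{(f_+-f_-)^2}{f_++f_-}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2.$$
The last integral is at most the KL divergence in either direction. By convexity, it is at most $\mathbb E\,\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{(j)}})$. Summing over $j$ gives $\mathbb E|\hat u|^2\le\delta^2$. ∎

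**The market.** Put
$$K=\min\{K_*,N-1\},\qquad\lambda=\frac1K\sum_{j=1}^K\sigma_{j+1},\qquad\varepsilon=\frac K{200\sqrt T},\qquad\theta=\frac\varepsilon{\sqrt\lambda}.$$
Since $\sigma_1=\sigma_2=1$, we have $\lambda\ge1/K$. By (2), we also have $\lambda\ge K^2/(2T)$, so $\theta\le1$. Let $\Lambda=C\log(2T)$ with $C$ large, and let $\kappa=1/(3\Lambda)$.

We use $K+1$ products, with prices $(p_0,p')\in\mathbb R\times\mathbb R^K$. The remaining products have no demand and no effect. Draw $u$ as in Lemma A.2. In each period, independently draw $g_1,\dots,g_K,\zeta'\sim\mathcal N(0,I_K/K)$ and $\zeta_0\sim\mathcal N(0,1)$. Put $G=\sum_j\sigma_{j+1}g_jg_j^\top$ and
$$c_t=\kappa\begin{pmatrix}\Lambda+\zeta_0\\\theta^2\zeta'\end{pmatrix},\qquad B_t=\kappa\begin{pmatrix}\Lambda&2\theta\lambda^{-1/2}u^\top G\\0&\theta^2G\end{pmatrix}.$$

**Admissibility.** By Gaussian tail bounds, except with probability $CKTe^{-c\Lambda}$, every period satisfies
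$$K\langle g_j,u\rangle^2\le\Lambda\ \text{ for all }j,\qquad\|(g_1,\dots,g_K)\|^2\le\Lambda,\qquad|\zeta_0|,|\zeta'|\le\Lambda.$$
On this event $u^\top Gu\le\Lambda\lambda$, so $B_t$ is monotone by Cauchy–Schwarz. Also $s_j(G)\le\Lambda\sigma_{j+1}$ and $|Gu|\le\Lambda\sqrt\lambda$, which gives $\|B_t\|\le1$. Clearly $|c_t|\le1$. Removing the first row is a rank-one change, so $s_{j+1}(B_t)\le\kappa s_j(G)\le\sigma_{j+1}$. Thus (A1) and (A2) hold.

We analyze the unconditioned market and remove the exceptional event at the end.

**Information.** With $h=Gp'$, observing the demand is equivalent to observing
$$Y_0=2\theta\lambda^{-1/2}\langle u,h\rangle-\zeta_0,\qquad Y'=h-\zeta'.$$
Let $f=p'/|p'|$, or a fixed unit vector if $p'=0$, and let $P=I-ff^\top$. We also reveal the numbers $a_j=\langle g_j,f\rangle$ to the seller. Given the past, the law of $(a,Y')$ does not depend on $u$.

Put $\psi=\sum_j\sigma_{j+1}a_j^2$ and $v=|p'|^2\sum_j\sigma_{j+1}^2a_j^2\le\psi$. Minkowski's inequality gives $\mathbb E\psi^2\le3\lambda^2$.

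Given $a$, the vector $h$ is Gaussian with mean $|p'|\psi f$ and covariance $(v/K)P$. Given $(a,Y')$, it is therefore Gaussian with mean and covariance
$$\mu=|p'|\psi f+\frac v{1+v}PY',\qquad\frac v{K(1+v)}P.$$
Since $\mathbb E[|PY'|^2\mid a]\le1+v$, we have $\mathbb E|\mu|^2\le2\,\mathbb E\psi^2\le6\lambda^2$.

Given $(a,Y')$ and $u$, the variable $Y_0$ has law
$$\mathcal N\Big(2\theta\lambda^{-1/2}\langle u,\mu\rangle,\ \ 1+\frac{4\theta^2v}{\lambda K(1+v)}\big(1-\langle u,f\rangle^2\big)\Big).$$
Negating $u_j$ changes its mean by $4\theta|\mu_j|/\sqrt{\lambda K}$ and its variance by at most $16\theta^2\psi|f_j|/(\lambda K^{3/2})$.

For two Gaussians with variances at least one, the KL divergence is at most half the sum of the squared differences of their means and of their variances. Summed over $j$, one period therefore contributes at most
$$\frac{48\theta^2\lambda}K+\frac{384\theta^4}{K^3}\le\frac{432\varepsilon^2}K.$$
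By the chain rule, Lemma A.2 applies with $\delta^2=432T\varepsilon^2/K^2\le1/64$.

**Regret.** Since $\mathbb EG=\lambda I$, the mean revenue given $u$ is
$$\kappa\big(\Lambda p_0(1-p_0)-2\varepsilon p_0\langle u,p'\rangle-\varepsilon^2|p'|^2\big).$$
As $2|p_0||p'|\le1$, the seller earns at most $\kappa(\Lambda/4+\varepsilon/8)$ per period in expectation. The fixed price $(1/2,-u/2)$ earns at least $\kappa(\Lambda/4+\varepsilon/4)$. The expected difference in total revenue is thus at least $\kappa\varepsilon T/8$.

This difference has second moment at most $CT^2$. By Cauchy–Schwarz, the exceptional event contributes at most $\kappa\varepsilon T/16$ once the constant in $\Lambda$ is large enough. Hence some admissible deterministic sequence forces regret at least
$$\kappa\varepsilon T/16\ge cK_*\sqrt T/\log(2T).\qquad∎$$

### A.6 Proof of Theorem 4

Let $f=(1,\dots,1)/\sqrt N$, let $u$ be uniform on $\{\pm N^{-1/2}\}^N$, and take $\Lambda$ as above. With independent standard Gaussians $\zeta_t$, set
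$$B_t=\tfrac12(I+fu^\top),\qquad c_t=\tfrac12(1+\zeta_t/\sqrt\Lambda)f.$$
The matrix $B_t$ is monotone and has norm at most one. Its cross-price part $W=fu^\top/2$ has entries of modulus $1/(2N)$.

Observing the demand is equivalent to observing $\sqrt\Lambda\langle u,p_t\rangle-\zeta_t$. Lemma A.2 therefore applies with $\delta^2=2\Lambda T/N^2$. Under the hypothesis on $N$, we have $\delta\le1/32$.

Twice the mean revenue is $\langle f,p\rangle-|p|^2-\langle f,p\rangle\langle u,p\rangle$. At the seller's price, its expectation is at most $1/4+\delta\le9/32$. At $y=f/2-u/4$, its expectation is $5/16+1/(8N)$. The expected difference in total revenue is at least $T/64$.

Discard the event that some $|\zeta_t|>\sqrt\Lambda$, as in Appendix A.5. This leaves a sequence satisfying (A1) with regret at least $T/128$. ∎
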